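\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Ubar}{\overline{\mathcal{U}}(\mathcal{H})}
\newcommand{\IGW}{\mathrm{IGW}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\textbf{Inner Product Alignment of Gaussian Measures\\ by a Single Reflection}}
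\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner product Gromov--Wasserstein (IGW) distance measures how well a coupling of two distributions can preserve inner products. Dandapanthula, Podkopaev, Kasiviswanathan, Ramdas, and Goldfeld showed that between arbitrary Gaussians on a separable Hilbert space it is given by a quadratic maximization, attained at an isometry or co-isometry. Their proof combines Baker's factorization of cross-covariances, the Banach--Alaoglu theorem, Bauer's maximum principle, and Kadison's description of extreme contractions. We give a short proof of the full theorem that uses none of these. The centered coordinates of two coupled random vectors span two subspaces of $L^2$. Unless one subspace contains the other, a single reflection strictly improves the coupling. At an optimum the subspaces are therefore nested, and the inclusion supplies the isometry. The same argument shows that every optimal coupling is Gaussian and deterministic in at least one direction.
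\end{abstract}

\section{Introduction}\label{sec:introduction}

Datasets often have to be compared without a common coordinate system. \emph{Gromov--Wasserstein (GW) alignment} \cite{memoli} does this by coupling two distributions so that their internal geometries agree as closely as possible, and its \emph{inner product} variant (IGW) records those geometries through inner products. The problem is nonconvex, and few families of distributions admit a structured solution.

Gaussians are one such family. The main theorem of Dandapanthula et al.~\cite[Theorem 3.1]{source} reduces their IGW alignment to an optimization over isometries and co-isometries, allowing arbitrary means, degenerate covariances, and infinite dimension. In their proof, isometries appear as the extreme points of a weak-* compact set of operators. This note obtains them directly from an elementary property of optimal couplings.

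\subsection{Contributions}

We prove the theorem of \cite{source} in full: the distance formula, attainment at an isometry or co-isometry, and the form of an optimal coupling (Theorem~\ref{thm:main}). The proof needs only basic integration and Hilbert space geometry, together with the existence of a Gaussian measure with a given covariance, which the statement already presupposes. It uses no weak topology, no extreme points, and no singular value decomposition.

The new step is a reflection of $L^2(\pi)$ that changes the cross-covariance of a coupling $\pi$ by a rank-one operator whose sign we are free to choose. Since this step applies to every coupling, it also identifies the whole set of optimizers (Corollary~\ref{cor:all}), whereas the theorem in \cite{source} exhibits one.

\subsection{Related Work}

\paragraph{IGW Alignment.} The reduction of IGW to maximizing the norm of a cross-moment goes back to Vayer~\cite{vayer}. Dumont et al.~\cite{dumont} constructed optimal maps for compactly supported Euclidean measures when the source has a density and its dimension is at least that of the target.

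\paragraph{GW Alignment Between Gaussians.} Salmona et al.~\cite[Proposition 4.1]{salmona} solved the IGW problem for centered Gaussians in finite dimensions. They also noted that any coupling with their optimal cross-covariance must be Gaussian. The general theorem is due to Dandapanthula et al.~\cite{source}, and theirs is the only earlier proof of it that we know. We keep their opening reduction to cross-covariances and replace the rest. For the squared-distance GW cost the picture is different: Huang et al.~\cite{huang} showed that Gaussian couplings are in general suboptimal.

\paragraph{Extreme Covariances and Contractions.} The proof in \cite{source} rests on theorems of Baker~\cite{baker}, Bauer~\cite{bauer}, and Kadison~\cite{kadison}. In finite dimensions, Veysseire~\cite{veysseire} described the extreme cross-covariances by whitening and singular values. Ruling out a Gram matrix by perturbing it in two opposite directions is a classical idea in the study of extreme correlation matrices \cite{christensen,litam}. Our argument is in that spirit, with a Householder reflection \cite{householder} making the perturbation feasible without any estimate. Viewing two random vectors as two subspaces of $L^2$ comes from canonical correlation analysis \cite{hotelling}. Our last step uses two standard devices, both written out below: defining an isometry between ranges from an equality of norms, as in Douglas's lemma \cite{douglas}, and extending a partial isometry to a maximal one \cite{halmos}.

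\subsection{Notation}

All Hilbert spaces are real, and $\cH$ is separable. Operators are bounded and linear. We write $\Ubar$ for the set of operators $C$ on $\cH$ that are isometries ($C^*C=I$) or co-isometries ($CC^*=I$). The Hilbert--Schmidt operators form a Hilbert space $\mathfrak S_2(\cH)$ with inner product $\inner{\cdot,\cdot}_{\HS}$. The operator $u\otimes v$ sends $z$ to $\inner{v,z}u$, so that
\begin{equation}\label{eq:rank-one}
  \norm{T+u\otimes v}_{\HS}^2=\norm{T}_{\HS}^2+2\inner{u,Tv}+\norm{u}^2\norm{v}^2 .
\end{equation}
The set of couplings of $\mu_1$ and $\mu_2$ is $\Pi(\mu_1,\mu_2)$. Given a coupling $\pi$, we write $X_1,X_2$ for the coordinate maps on $(\cH\times\cH,\pi)$ and $m_1,m_2$ for their means. The cross-covariance of $\pi$ is $K_\pi\coloneqq\E[(X_1-m_1)\otimes(X_2-m_2)]$.

\section{Background}\label{sec:background}

\paragraph{IGW alignment.} For probability measures $\mu_1,\mu_2$ on $\cH$ with finite second moments,
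\[
  \IGW(\mu_1,\mu_2)^2\coloneqq\inf_{\pi\in\Pi(\mu_1,\mu_2)}\cost(\pi),
  \qquad
  \cost(\pi)\coloneqq\E\big[(\inner{X_1,X_1'}-\inner{X_2,X_2'})^2\big],
\]
where $(X_1',X_2')$ is an independent copy of $(X_1,X_2)\sim\pi$.

\paragraph{Gaussian measures.} A probability measure on a separable Hilbert space is Gaussian if every continuous linear functional has a normal, possibly degenerate, law. Its covariance is self-adjoint and positive semidefinite with finite trace. For each such operator $\Sigma$ and each vector $m$, there is exactly one Gaussian measure $\Normal(m,\Sigma)$ with that mean and covariance \cite[Section 2.3]{bogachev}.

\paragraph{Hilbert cubes.} If $a_n\geq0$ and $\sum_n a_n^2<\infty$, the cube $\{z\in\ell^2:\abs{z_n}\leq a_n\text{ for all }n\}$ is compact in norm. Indeed, any sequence in it has a coordinatewise convergent subsequence, which converges in $\ell^2$ by dominated convergence.

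\section{IGW Distance and Optimal Couplings Between Gaussians}\label{sec:main}

We first state the theorem and outline its proof. We then record what the proof says about the set of all optimal couplings.

\begin{theorem}[IGW between Gaussians; Dandapanthula et al.~\cite{source}]\label{thm:main}
For Gaussian measures $\mu_1=\Normal(m_1,\Sigma_1)$ and $\mu_2=\Normal(m_2,\Sigma_2)$ on $\cH$, the problem
\begin{equation}\label{eq:gamma}
  \gamma(\mu_1,\mu_2)\coloneqq\max_{\norm{C}_{\mathrm{op}}\leq1}
  \Big\{\norm{\Sigma_2^{1/2}C\Sigma_1^{1/2}}_{\HS}^2
  +2\inner{C\Sigma_1^{1/2}m_1,\Sigma_2^{1/2}m_2}\Big\}
\end{equation}
has a maximizer $C_\star\in\Ubar$. Moreover, $\IGW(\mu_1,\mu_2)^2=\kappa-2\gamma(\mu_1,\mu_2)$, where
\[
  \kappa\coloneqq\tr(\Sigma_1^2)+\tr(\Sigma_2^2)+2\inner{m_1,\Sigma_1m_1}+2\inner{m_2,\Sigma_2m_2}
  +(\norm{m_1}^2-\norm{m_2}^2)^2,
\]
and for any maximizer $C_\star$ the following coupling is optimal:
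\begin{equation}\label{eq:coupling}
  \Normal\left(\begin{bmatrix}m_1\\m_2\end{bmatrix},
  \begin{bmatrix}\Sigma_1&\Sigma_1^{1/2}C_\star^*\Sigma_2^{1/2}\\
  \Sigma_2^{1/2}C_\star\Sigma_1^{1/2}&\Sigma_2\end{bmatrix}\right).
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:proofs}, is organized around the closed subspaces
\begin{equation}\label{eq:spans}
  E_i\coloneqq\overline{\{\inner{x,X_i-m_i}:x\in\cH\}}\subseteq L^2(\pi),\qquad i=1,2.
\end{equation}
Minimizing the cost amounts to moving $K_\pi$ as far as possible from the point $-m_1\otimes m_2$. The cross-covariances form a closed subset of a Hilbert cube, so an optimum exists. If neither of $E_1,E_2$ contains the other, we can find $\xi$ orthogonal to $E_2$ but not to $E_1$, and $\eta$ orthogonal to $E_1$ but not to $E_2$. Reflecting $E_2$ along $\xi+\eta$ or along $\xi-\eta$ moves $K_\pi$ in two opposite directions, and one of them increases the distance. Thus the subspaces are nested at an optimum, and $C_\star$ is read off from the inclusion.

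\begin{remark}[Comparison with the original proof]
The proof in \cite{source} uses Baker's theorem to parametrize \emph{all} cross-covariances by contractions. In infinite dimensions the contractions are not compact in norm, so it then needs Banach--Alaoglu, metrizability of the weak-* topology on the unit ball, and weak-* continuity of the objective. Bauer's principle and Kadison's theorem finally locate a maximizer. We stay with the cross-covariances. There the objective is plainly continuous, and the summable bound that \cite{source} uses for weak-* continuity gives compactness in norm. The reflection takes the place of both extreme point theorems. Only the optimal cross-covariance is ever factored, and its factor is isometric by construction.
\end{remark}

Nestedness has the following further consequence.

\begin{corollary}[All optimal couplings]\label{cor:all}
In the setting of Theorem~\ref{thm:main}, the optimal couplings are exactly the Gaussian measures \eqref{eq:coupling} for which $C_\star\in\Ubar$ maximizes \eqref{eq:gamma}. Under each of them, one of $X_1,X_2$ is almost surely a measurable function of the other.
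\end{corollary}

\section{Conclusion}

Isometries and co-isometries appear in Gaussian IGW alignment because an optimal coupling nests the linear spans of its two components, and one reflection proves this in every dimension. Like the original proof, ours does not evaluate \eqref{eq:gamma} in closed form for general means. It would be interesting to know whether the rank-one structure of the mean term makes that maximization tractable.

\begin{thebibliography}{99}

\bibitem{baker}
C.~R. Baker. Joint measures and cross-covariance operators. \emph{Trans. Amer. Math. Soc.}, 186:273--289, 1973.

\bibitem{bauer}
H.~Bauer. Minimalstellen von Funktionen und Extremalpunkte. \emph{Arch. Math.}, 9:389--393, 1958.

\bibitem{bogachev}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{christensen}
J.~P.~R. Christensen and J.~Vesterstr{\o}m. A note on extreme positive definite matrices. \emph{Math. Ann.}, 244:65--68, 1979.

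\bibitem{source}
S.~Dandapanthula, A.~Podkopaev, S.~P. Kasiviswanathan, A.~Ramdas, and Z.~Goldfeld. Optimal transportation and alignment between Gaussian measures. arXiv:2512.03579, 2025. Version dated October 6, 2026.

\bibitem{douglas}
R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.

\bibitem{dumont}
T.~Dumont, T.~Lacombe, and F.-X. Vialard. On the existence of Monge maps for the Gromov--Wasserstein problem. arXiv:2210.11945, 2022.

\bibitem{halmos}
P.~R. Halmos. \emph{A Hilbert Space Problem Book}. Springer, second edition, 1982.

\bibitem{hotelling}
H.~Hotelling. Relations between two sets of variates. \emph{Biometrika}, 28:321--377, 1936.

\bibitem{householder}
A.~S. Householder. Unitary triangularization of a nonsymmetric matrix. \emph{J. ACM}, 5:339--342, 1958.

\bibitem{huang}
Q.~Huang, L.~Sun, and J.~Yang. Monge maps for the Gromov--Wasserstein problem with a focus on elliptical marginals. arXiv:2612.32627, 2026.

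\bibitem{kadison}
R.~V. Kadison. Isometries of operator algebras. \emph{Ann. of Math.}, 54:325--338, 1951.

\bibitem{litam}
C.-K. Li and B.-S. Tam. A note on extreme correlation matrices. \emph{SIAM J. Matrix Anal. Appl.}, 15:903--908, 1994.

\bibitem{memoli}
F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11:417--487, 2011.

\bibitem{salmona}
A.~Salmona, J.~Delon, and A.~Desolneux. Gromov--Wasserstein distances between Gaussian distributions. arXiv:2104.07970, 2021.

\bibitem{vayer}
T.~Vayer. \emph{A Contribution to Optimal Transport on Incomparable Spaces}. PhD thesis, arXiv:2011.04447, 2020.

\bibitem{veysseire}
L.~Veysseire. Improved spectral gap bounds on positively curved manifolds. arXiv:1105.6080, 2011.

\end{thebibliography}

\appendix
\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

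Write $A_i\coloneqq\Sigma_i^{1/2}$ and $F(K)\coloneqq\norm{K}_{\HS}^2+2\inner{m_1,Km_2}$.

\paragraph{Step 1: The cost.} We have $\inner{X_i,X_i'}\inner{X_j,X_j'}=\inner{X_i\otimes X_j,X_i'\otimes X_j'}_{\HS}$. The two tensors are independent and integrable, so the expectation is $\norm{\E[X_i\otimes X_j]}_{\HS}^2$. With \eqref{eq:rank-one}, this gives for every coupling $\pi$
\begin{equation}\label{eq:cost}
\begin{aligned}
  \cost(\pi)
  &=\norm{\Sigma_1+m_1\otimes m_1}_{\HS}^2+\norm{\Sigma_2+m_2\otimes m_2}_{\HS}^2
    -2\norm{K_\pi+m_1\otimes m_2}_{\HS}^2\\
  &=\kappa-2F(K_\pi).
\end{aligned}
\end{equation}

\paragraph{Step 2: An optimal coupling exists.} By Cauchy--Schwarz, every $K_\pi$ belongs to the set of operators
\[
  \cK\coloneqq\big\{K:\ \abs{\inner{x,Ky}}\leq\norm{A_1x}\,\norm{A_2y}\ \text{ for all }x,y\in\cH\big\}.
\]
Conversely, each $K\in\cK$ is the cross-covariance of a Gaussian coupling, because
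$\left[\begin{smallmatrix}\Sigma_1&K\\K^*&\Sigma_2\end{smallmatrix}\right]$
has quadratic form $\norm{A_1x}^2+2\inner{x,Ky}+\norm{A_2y}^2\geq0$ and finite trace. In an orthonormal basis $(e_j)$, the entries of $K\in\cK$ are bounded by the numbers $\norm{A_1e_j}\norm{A_2e_k}$, whose squares sum to $\tr(\Sigma_1)\tr(\Sigma_2)$. So $\cK$ is a closed subset of a Hilbert cube in $\mathfrak S_2(\cH)$, and the continuous function $F$ attains its maximum on $\cK$. By \eqref{eq:cost}, optimal couplings exist, and they are those for which $K_\pi$ maximizes $F$ on $\cK$.

\paragraph{Step 3: The reflection.} Let $\pi$ be any optimal coupling and put $K=K_\pi$. Define $P_i:\cH\to L^2(\pi)$ by $P_ix=\inner{x,X_i-m_i}$. With $E_i$ as in \eqref{eq:spans},
\[
  \norm{P_ix}=\norm{A_ix},\qquad K=P_1^*P_2,\qquad \ker P_i^*=E_i^\perp .
\]
We claim that $E_1\subseteq E_2$ or $E_2\subseteq E_1$. If not, choose $\xi\in E_2^\perp\setminus E_1^\perp$ and $\eta\in E_1^\perp\setminus E_2^\perp$, and set $w=\xi+\eta$. Then
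\[
  u\coloneqq P_1^*w=P_1^*\xi\neq0,\qquad v\coloneqq P_2^*w=P_2^*\eta\neq0 .
\]
Changing the sign of $\eta$ negates $v$ and fixes $u$, so we may assume $b\coloneqq\inner{u,(K+m_1\otimes m_2)v}\leq0$. Rescale $\xi$ and $\eta$ by a common positive factor so that $\norm{w}^2=2$. Then $R=I-w\otimes w$ is a reflection of $L^2(\pi)$, and hence $\abs{\inner{P_1x,RP_2y}}\leq\norm{A_1x}\norm{A_2y}$. This says that $P_1^*RP_2=K-u\otimes v$ belongs to $\cK$. But by \eqref{eq:rank-one},
\[
  F(K-u\otimes v)=F(K)-2b+\norm{u}^2\norm{v}^2>F(K),
\]
which contradicts optimality.

\paragraph{Step 4: The inclusion gives $C_\star$.} Suppose that $E_1\subseteq E_2$, and let $\cH_i$ be the closure of the range of $A_i$. The norm-preserving map $P_ix\mapsto A_ix$ extends to a unitary $W_i:E_i\to\cH_i$. Thus $V=W_2W_1^{-1}:\cH_1\to\cH$ is a well-defined isometry, and
\[
  \inner{VA_1x,A_2y}=\inner{W_2P_1x,W_2P_2y}=\inner{x,Ky}.
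\]
To extend $V$ to $\cH$, list orthonormal bases of $\cH_1^\perp$ and $(V\cH_1)^\perp$. Send the $k$th vector of the first list to the $k$th vector of the second, or to zero if the second list has ended. The extension $C_\star$ is an isometry if no basis vector is sent to zero, and a co-isometry otherwise. The last display reads $K=A_1C_\star^*A_2$. If instead $E_2\subseteq E_1$, exchanging the indices gives $K^*=A_2D^*A_1$ with $D\in\Ubar$, and the same formula for $K$ holds with $C_\star=D^*\in\Ubar$.

Finally, whenever $\norm{C}_{\mathrm{op}}\leq1$, the operator $A_1C^*A_2$ lies in $\cK$, and $F(A_1C^*A_2)$ is the objective in \eqref{eq:gamma}. Since $K=A_1C_\star^*A_2$ maximizes $F$ on $\cK$, the operator $C_\star$ maximizes \eqref{eq:gamma}, and $\gamma(\mu_1,\mu_2)=\max_{\cK}F$. The distance formula now follows from \eqref{eq:cost}. For any maximizer of \eqref{eq:gamma}, the cross-covariance of \eqref{eq:coupling} maximizes $F$ on $\cK$, so that coupling is optimal by Step~2. \qed

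\subsection{Proof of Corollary~\ref{cor:all}}

Let $\pi$ be optimal. By Step~3, one of $E_1,E_2$ contains the other. Each $E_i$ consists of centered normal random variables, since these form a closed subset of $L^2(\pi)$. Every sum $P_1x+P_2y$ lies in the larger of the two subspaces, so $\pi$ is Gaussian. Step~4 identifies its covariance as that of \eqref{eq:coupling} for a maximizer $C_\star\in\Ubar$. The converse is part of Theorem~\ref{thm:main}.

If $E_1\subseteq E_2$, each of the countably many coordinates $\inner{e_j,X_1}$ is an $L^2$ limit of measurable functions of $X_2$. Hence $X_1$ is almost surely a measurable function of $X_2$. The case $E_2\subseteq E_1$ is symmetric. \qed

\end{document}
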